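# How Few Edges Reveal a Query Community?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jagabathula, Mishra and Gollapudi model query communities as the maximal cliques of a hidden graph whose edges are each observed with probability $p$. Every community has $K$ vertices, one of which belongs to it alone. It shares at most $fK$ vertices with any other community and has at most $hK$ outside neighbors. Their recovery guarantees need constant $p$. This paper asks how small $p$ can be for a method with unlimited running time, when $f$ is fixed and $K$ is large.

We show that $p=O((\log K+\sqrt{\log h})/K)$ suffices to recover almost all communities exactly. Graphs built from symplectic spaces show that this is optimal up to a constant factor when $\log h\le\sqrt K$. Graphs built from symmetric matrices show that, capped at 1, it is optimal up to a factor $O(\sqrt{\log K})$ for every $h$. When $h$ is unrestricted, there is a sharp threshold at $p=f$.

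**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Graph algorithms

**General Terms:** Theory, Algorithms

**Keywords:** query communities, overlapping cliques, lower bounds

## 1. INTRODUCTION

A search log shows only a few of the relationships that hold between queries. Jagabathula, Mishra and Gollapudi [11] formalize this by hiding the communities in a relationship graph and keeping each edge with probability $p$. They show that clustering recovers most communities when $p$ exceeds roughly $1/(2-f)$, where $f$ bounds the overlap of two communities. Their densification step lowers this requirement by at most a factor of two.

As a running example, suppose {sourdough starter} belongs only to a bread-baking community, and its surviving edges lead to {flour}, {oven} and {recipe}. If these three queries also occur together in many other communities, then nobody can place {sourdough starter}, even with the rest of the graph in hand. A bound on pairwise overlap does not prevent this. What matters is how many communities crowd around a given one, which the model controls through a parameter $h$.

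The problem we study is how the required value of $p$ grows with $h$. A natural guess is that $pK$ must grow like $\log h$, since each community has up to $hK$ outsiders to exclude. The guess is wrong. Any set of pairwise related queries lies in some community, so making most communities confusable forces many further communities into existence. As a result, the right scale is $\sqrt{\log h}$.

**Contributions:** We work in the model of [11] with $f$ fixed. As in that paper, success means recovering most communities exactly.

1. We construct graphs on which every method fails when $pK$ is below a constant multiple of $\log K+\sqrt{\log h}$, provided $\log h\le\sqrt K$. For arbitrary $h$ the bound is $\min\{K,\ \log K+\sqrt{\log h/\log K}\}$ (Theorem 1).
2. We give a method that succeeds on every graph in the model once $pK$ exceeds a constant multiple of $\log K+\sqrt{\log h}$ (Theorem 2).
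3. With no bound on $h$, we show that recovery is impossible for fixed $p<f$ and possible for fixed $p>f$ (Theorem 3).

Our methods use exhaustive search. Their purpose is to show that the lower bounds cannot be raised much.

## 2. RELATED WORK

We compare with work on overlapping communities and then credit the tools we borrow. To our knowledge, no earlier result determines how the sampling rate must grow with $h$ in this model.

**Overlapping Communities:** The closest work is [11], which builds on the $(\alpha,\beta)$-clusters of Mishra et al. [14]. Arora et al. [2] recover arbitrarily placed communities at constant edge probability. They also reach probability of order $K^{-1/2}$ when intersections are small and each vertex lies in few communities. Balcan et al. [3] show that $(\alpha,\beta)$-clusters can be superpolynomially many, and are hard to find under the planted clique assumption. These papers emphasize running time, whereas our lower bounds are unconditional and concern information.

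**Recovery from Sampled Edges:** Kapralov, Trevisan and Wrzos-Kaminska [12] approximately recover the overlapping coordinate cuts of a subsampled hypercube, also by exhaustive search. Bresler et al. [6] and Gong, Li and Xu [10] find thresholds for reconstructing a random hypergraph with hyperedges of constant size from its exact or noisy projection. Overlapping block models are treated in [1], and mixed memberships with pure nodes in [13]. In contrast, our hidden graph is a worst-case member of the class, and a vertex may lie in exponentially many communities.

**Tools:** The $\log K$ term is the classical isolated-vertex obstruction [8]. Our first construction is the consistency graph of Blom's key distribution scheme [5]. The fact that pairwise consistent shares are globally consistent is familiar from verifiable secret sharing [4]. Our second construction samples a symplectic polar space [7]. The telescoping of entropies in Lemma 4 resembles correlation rounding [15]. Step 4 of Algorithm 1 combines approximation of cut values, as in [9], with the sample-and-vote idea of [2, 3].

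## 3. QUERY COMMUNITIES AND THEIR RECOVERY

Fix $f\in(0,1)$ and put $g=1-f$. Logarithms are natural. Asymptotic notation refers to $K\to\infty$ and is uniform in $h$ and in the graph.

**The class of graphs:** A *community* is a maximal clique. A vertex is *private* if it lies in exactly one community.

**Definition 1.** *For $1\le h\le\infty$, a finite graph belongs to $\mathcal G(K,f,h)$ if*

1. *every community has $K$ vertices, at least one of them private;*
2. *two communities share at most $fK$ vertices;*
3. *for every community $C$, at most $hK$ vertices outside $C$ have a neighbor in $C$.*

In the notation of [11], these are $(f,d,h)$ graphs with $d=h+1$. We take the identification of communities with maximal cliques as part of the definition. Theorem 3 of [11] derives it from private vertices alone, but that implication fails: the triangles $abx$, $bcy$, $caz$ create the extra maximal clique $abc$.

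Write $n$ for the number of vertices, $m$ for the number of communities, and $N(v)$ for the neighborhood of $v$. For finite $h$, let
$$D=(h+1)K,\qquad L=\log K+\sqrt{\log h},$$
so that $\log D\le L^2$ for large $K$. We use three facts freely.

- Every clique lies in a community. Hence $n\le Km$, and a vertex outside a community $C$ has at most $fK$ neighbors in $C$.
- A private vertex has degree $K-1$. Any other vertex has degree at least $(1+g)K-1$.
- A closed neighborhood has at most $D$ vertices. Each community through a vertex contributes its own private vertex, so no vertex lies in more than $D$ communities.

**Random Deletion Model:** The observed graph $\hat G$ keeps each edge of $G$ independently with probability $p$.

**Definition 2.** *A procedure receives $\hat G,K,f,h,p$ and outputs at most $n$ sets. It may be randomized and has no time limit. It recovers a community if it outputs exactly that set. An error is an unrecovered community or an output that is not a community.*

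The algorithm of [11] outputs at most one set per vertex, so it is a procedure in this sense.

## 4. THE LIMITS OF RECOVERY

Consider first the simple case of disjoint communities. The obstacle there is a vertex that loses all its edges, and it disappears once $pK$ is a large multiple of $\log K$. With overlap, a private vertex that keeps $t$ edges can still be impossible to place. We will construct graphs in which this is typical although $\log h$ is only of order $t^2$ or $t^2\log K$. This gives the following theorem.

**Theorem 1.** *For all $f,\delta\in(0,1)$ there is $c>0$ such that the following holds for all large $K$ and all finite $h\ge1$. Suppose that either*

*(a) $pK\le c\,\min\{K,\ \log K+\sqrt{\log h/\log K}\}$, or*

*(b) $\log h\le\sqrt K$ and $pK\le c\,(\log K+\sqrt{\log h})$.*

*Then for every procedure there is a graph in $\mathcal G(K,f,h)$ on which it recovers at most $\delta m$ communities in expectation.*

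One might expect better constructions to reach $\log h$. The next theorem rules this out.

**Theorem 2.** *For every $f\in(0,1)$ there are a constant $A_0$ and a procedure with the following property. If $h\ge1$ is finite and*
$$pK\ge A_0\,(\log K+\sqrt{\log h}),$$
*then the procedure makes $o(m)$ errors in expectation on every graph in $\mathcal G(K,f,h)$.*

Thus the critical value of $p$ is $\Theta((\log K+\sqrt{\log h})/K)$ for $h\le e^{\sqrt K}$. If $\log h=K^\gamma$ with $0<\gamma\le2$, it is $K^{\gamma/2-1+o(1)}$. The failure bounds of [11] are informative only when $\log h=O(K)$. Throughout that range, $p=O(K^{-1/2})$ suffices.

For unrestricted $h$ a constant $p$ is necessary, and we can identify the constant.

**Theorem 3.** *Fix $f\in(0,1)$ and $\zeta>0$.*

*(a) If $p\le f-\zeta$ and $\log h\ge K^2\log K$, then every procedure recovers only $o(m)$ communities in expectation on some graph in $\mathcal G(K,f,h)$.*

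*(b) If $p\ge f+\zeta$, then some procedure makes at most $me^{-\Omega(K)}$ errors in expectation on every graph in $\mathcal G(K,f,\infty)$.*

So the best threshold that depends on overlap alone is $f$, which is strictly below $1/(2-f)$. All proofs are in the appendix.

## 5. RECOVERY METHODS

We describe the procedures behind Theorems 2 and 3(b). They share two ingredients.

**Rounds:** A *round* of rate $q$ gives each vertex $x$ a set $\Gamma(x)\subseteq N(x)$. It includes each neighbor with probability $q$, independently over ordered pairs.

We can simulate $j$ independent rounds from $\hat G$ whenever $2jq\le p$. Each edge needs $2j$ coins, and some coin shows heads with probability $p'\le p$. For an observed edge, with probability $p'/p$ draw the coins conditioned on at least one head. In every other case set them all to tails. The same works for coins of unequal biases whose sum is at most $p$.

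Let $e(X,Y)$ count the adjacent pairs in $X\times Y$. A round estimates it by $\hat e(X,Y)=q^{-1}\sum_{x\in X}|\Gamma(x)\cap Y|$. If $X,Y$ are chosen before the round and $|X||Y|\le u$, the Chernoff bound gives
$$\Pr\big[|\hat e(X,Y)-e(X,Y)|\ge\lambda u\big]\le2e^{-\lambda^2qu/3}\qquad(0<\lambda\le1).\tag{1}$$

**Testing pairs:** The idea is that an edge with many common neighbors has many private ones, while a non-edge has no private common neighbor.

In a first round, $x$ *looks private* if $|\Gamma(x)|\le(1+g/2)qK$. In a second round, $x$ is a *witness* of the pair $\{u,w\}$ if $u,w\in\Gamma(x)$. The *weight* of a pair is its number of witnesses. A pair is *light* if its weight is at most $K^6$. Any other pair is *accepted* if at least a $1/(8K)$ fraction of its witnesses look private, and is *rejected* otherwise.

**Bounded $h$:** Let $\eta=g^4/36$ and $\sigma=\eta/8$. Choose $\rho\in(0,1/4]$ with binary entropy at most $\eta/4$, and let $\varepsilon=\rho\sigma/32$. Put $b=\lceil10L/\eta\rceil$ and $q=AL/K$, where $A$ is a large constant depending on $f$.

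A vertex $w$ *passes for* a set $S$ in a round if $|\Gamma(w)\cap S|\ge(1-g/2)qK$. Algorithm 1 first tries to find, for each private vertex $v$, a large subset $S_v$ of its community, called a *fragment*. It then completes the fragments.

---

**Algorithm 1** Recovery with Bounded $h$

**Input:** $\hat G,K,f,h,p$. **Output:** at most one set per vertex.

Run the two test rounds. Carry out Steps 1–5 for each $v$ that looks private. Abandon $v$ if a required object does not exist, or if its final fragment has size outside $[(1-\sigma)K,K]$.

1. *Accepted pairs.* Take $T=\Gamma(v)$ in a new round. Let $S$ consist of the vertices that form accepted pairs with at least $(1-\rho)|T|$ members of $T$. If $(1-\sigma)K\le|S|\le K$, set $S_v=S$ and skip Steps 2–5.

2. *Long list.* Take new rounds $\Gamma,\Gamma',\Gamma''$. Consider every walk $v=x_1,\dots,x_r$ with $r=\lceil K/L\rceil$ and $x_{i+1}\in\Gamma(x_i)$. Consider every subset $R$ of $W=\bigcup_i(\{x_i\}\cup\Gamma'(x_i))$ with $|R|\le2K/L$, and let
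$$U(R)=\{x:\Gamma''(x)\cap R\text{ contains a light pair}\}.$$
List every subset of any $U(R)$ that has at most $K$ vertices and at least $\varepsilon^2K^2/2$ light pairs.

3. *Containers.* In a new round, keep the listed sets $S$ with $\hat e(S,S)\ge|S|(|S|-1)-\varepsilon^4K^2$. Choose a family of sets, called containers, such that:
   - each container has at most $K^8$ vertices;
   - no vertex is in more than $D^2$ containers;
   - each kept set has all but $3\varepsilon K$ of its vertices in one container.

   Retain the containers that meet $\Gamma(v)$ in another new round.

4. *Short list.* Take a new round. On each retained container $U$, choose a graph $G_U$ with $|e_{G_U}(X,Y)-\hat e(X,Y)|\le\varepsilon^2K^2$ for all $X,Y\subseteq U$ of size at most $K$. For each sequence $Z$ of $z=\lceil80g^{-2}\log K\rceil$ vertices of $U$, form the set of vertices adjacent in $G_U$ to at least $(1-g/2)z$ terms of $Z$. List this set if its size is within $5\varepsilon K$ of $K$.

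5. *Selection.* Take $T=\Gamma(v)$ in a new round. In another, choose $S$ from the short list to maximize $\hat e(T,S)/(|T||S|)$. Let $S_v$ consist of the members of $S$ that pass for $S$ in a third.

6. *Completion.* Call a $b$-subset $B$ of a fragment $S$ *exclusive to $S$* if every fragment containing $B$ shares more than $fK$ vertices with $S$. In a new round of the lower rate $4b/K$, call $w$ a *candidate for $S$* if $\Gamma(w)$ contains a set exclusive to $S$. For each fragment, output the set of its candidates that pass for it in a final round.

---

The same 14 rounds serve all vertices, so $p\ge28q$ suffices.

**Unbounded $h$:** Let $\xi=\zeta/4$ and $q=\xi/6$. When $p\ge f+\zeta$, we can simulate three rounds of rate $q$ together with an independent undirected sample $G_0$ of rate $f+3\xi$. For a $K$-set $S$, let $k(S)$ be the $\lceil\xi^2K^2\rceil$-th smallest weight among its pairs.

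---

**Algorithm 2** Recovery with Unbounded $h$

**Input:** $\hat G,K,f,p$. **Output:** at most one set per vertex.

1. Run the two test rounds. Call a $K$-set $S$ *plausible* if
   - (i) it contains no rejected pair;
   - (ii) $\binom K2-\hat e(S,S)/2\le\xi^2K^2$ in the third round;
   - (iii) it can be ordered so that the first two vertices are adjacent in $G_0$, and each later vertex is a witness of a pair of earlier vertices with weight at most $k(S)+K$.
2. For each $v$ that looks private, choose a plausible $S$ containing all $G_0$-neighbors of $v$, if there is one. Output the set of vertices with more than $(f+\xi)K$ $G_0$-neighbors in $S$.

---

## 6. CONCLUSIONS & FUTURE WORK

We determined the sampling rate needed to recover most query communities, up to a constant factor when $\log h\le\sqrt K$ and sharply when $h$ is unrestricted.

Two questions remain. First, for intermediate $h$ our bounds differ by a factor of up to $O(\sqrt{\log K})$. The loss comes from the field size in Lemma 1. Lemma 2 works over a fixed field, but its communities need too much padding once $t$ is much larger than $K^{1/4}$. Second, we do not know whether the same rates can be reached in polynomial time.

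## APPENDIX

## A. TWO FAMILIES OF HARD GRAPHS

In both families, each community consists of a *core* together with added private vertices. Since $n\le Km$, condition 3 of Definition 1 holds for any $h\ge m$.

**Lemma 1.** *Let $1\le t\le fK$ and let $Q\in[K,2K]$ be prime. There is a graph in $\mathcal G(K,f,Q^{t(t+1)/2})$ in which each community is a core plus one private vertex, and any $s\le t$ vertices of a core lie in at least $Q^{(t-s)^2/2}$ communities.*

*Proof.* For $1\le i\le K-1$, let $a_i=(1,i,\dots,i^{t-1})\in\mathbb F_Q^t$. Any $t$ of these vectors form a basis. Take vertices $(i,y)$ with $y\in\mathbb F_Q^t$. Join $(i,y)$ to $(j,y')$ when $i\ne j$ and $a_j\cdot y=a_i\cdot y'$. Each symmetric $t\times t$ matrix $M$ gives a clique $\{(i,Ma_i):1\le i\le K-1\}$, which we take as a core.

Consider any clique $\{(i,y_i):i\in I\}$. Suppose first that $|I|=s\le t$, and extend $(a_i)_{i\in I}$ to a basis. The conditions $Ma_i=y_i$ prescribe $s$ rows of the Gram matrix of the form $x\cdot Mx'$ in this basis. Adjacency says exactly that these rows are compatible with symmetry. There remain $(t-s)(t-s+1)/2$ free entries, so the clique lies in exactly $Q^{(t-s)(t-s+1)/2}$ cores. In particular, two cores share fewer than $t$ vertices.

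If $|I|>t$, choose $I_0\subset I$ of size $t$ and let $M$ be the matrix it determines. For $j\in I\setminus I_0$ and all $i\in I_0$,
$$a_i\cdot y_j=a_j\cdot y_i=a_j\cdot Ma_i=a_i\cdot Ma_j .$$
Hence $y_j=Ma_j$, and every clique lies in a core.

For each core, add a new vertex adjacent to exactly that core. The maximal cliques are now the $Q^{t(t+1)/2}$ extended cores. □

**Lemma 2.** *Let $Q$ be the least prime with $Q\ge2/f$, let $K$ be large, and let $1\le t\le K^{1/4}$. There is a graph in $\mathcal G(K,f,Q^{2t^2})$ in which each community is a core plus between $1$ and $O(t\sqrt K)$ private vertices, and any $s\le t$ vertices of a core lie in at least $Q^{(t-s)^2/2}$ communities.*

*Proof.* Equip $\mathbb F_Q^{2t}$ with a nondegenerate alternating form. Its maximal totally isotropic subspaces, the *Lagrangians*, have dimension $t$. A totally isotropic subspace of dimension $s$ lies in exactly $\prod_{i=1}^{t-s}(Q^i+1)\ge Q^{(t-s)^2/2}$ of them [7, §9.4]. In particular, there are at most $Q^{2t^2}$ Lagrangians.

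Let $\Delta=\lceil4t\sqrt{K\log Q}\rceil$. Take $(K-\Delta-1)Q^t$ vertices and label them with independent uniform vectors. Join two vertices when their labels are orthogonal. The core of a Lagrangian is the set of vertices whose labels lie in it. Each core is a clique. Conversely, the labels of a clique span a totally isotropic subspace, so every clique lies in a core.

The size of a core is binomial with mean $K-\Delta-1$. It deviates from its mean by more than $\Delta$ with probability at most $2e^{-\Delta^2/(3K)}\le2Q^{-5t^2}$. The intersection of two cores has binomial size with mean at most $K/Q\le fK/2$, so it exceeds $fK$ with probability at most $e^{-fK/6}$.

There are only $e^{O(\sqrt K)}$ pairs of cores, so some labeling avoids all these events. Fix one, and complete each core to a $K$-clique with between $1$ and $2\Delta+1$ new private vertices. The last claim follows because $s$ labels span a subspace of dimension at most $s$. □

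## B. PROOFS OF THEOREMS

We state four lemmas, derive the theorems from them, and then prove the lemmas.

**Lemma 3.** *Let $G\in\mathcal G(K,f,h)$, and designate one private vertex in each community. Let $T$ be the $\hat G$-neighborhood of a uniformly random designated vertex. Suppose that, with probability at least $1-\theta$, the set $T$ lies in at least $J$ communities, where $J>K$. Then for every procedure there is a relabeling of $G$ on which it recovers at most $(\theta+2/\log(J/K))\,m$ communities in expectation.*

Call a set *ambiguous* if it lies in at least two communities. The next lemma is the source of the square root.

**Lemma 4.** *Let $G\in\mathcal G(K,f,h)$ with $K$ large, and let $10L/g\le t\le K$. A uniformly random $t$-subset of a uniformly random community is ambiguous with probability at most $e^{-\eta t}$.*

**Lemma 5.** *Let $G\in\mathcal G(K,f,\infty)$ and $qK\ge A\log K$, with $A$ and $K$ large.*

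*(a) The first round misclassifies vertices independently, each with probability at most $e^{-\Omega(qK)}\le1/(8e^2K)$.*

*(b) Given the second round, a non-adjacent pair of weight $k>K^6$ is accepted with probability at most $e^{-k/(8K)}$.*

*(c) An edge is rejected with probability at most $e^{-K^4}$. A pair with more than $K^8$ common neighbors is light with probability at most $e^{-K^4}$.*

In the analysis of Algorithm 1, a quantity is *negligible* if it is at most $e^{-cAL}$ for all large $A$ and $K$, where $c>0$ depends only on $f$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $A$. Multiplication by $e^{O(L)}$, and so by any fixed power of $K$, preserves negligibility. Also $e^{-\Omega(K)}$ is negligible, since $K\ge AL$.

A fragment $S_v$ is *good* if $v$ is private and $S_v$ lies in the community of $v$. Otherwise it is *wrong*.

**Lemma 6.** *In Algorithm 1, the expected number of wrong fragments, and the expected number of private vertices without a good fragment, are each at most $m$ times a negligible quantity.*

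***Proof of Theorem 1.*** Let $y=\sqrt{\log h/\log K}$ in case (a) and $y=\sqrt{\log h}$ in case (b).

Suppose first that $y\le\log K$. For small $c$ we then have $pK\le\frac12\log K$. Take $m=K^3$ disjoint cliques, labeled at random. At this rate, a sampled $K$-clique has an isolated vertex with probability $1-o(1)$ [8].

Remove one uniformly chosen isolated vertex from each of the $I$ cliques that have one, and reveal all other memberships. Given this information and $\hat G$, the removed vertices are matched to their cliques uniformly at random. Each of the at most $Km$ outputs therefore equals one of these $I$ communities with probability at most $1/I$. The expected number recovered is at most
$$\mathbb E\big[m-I+\min(I,Km/I)\big]\le o(m)+\sqrt{Km}=o(m).$$

Now suppose $y>\log K$. In case (a), use Lemma 1 with $t=\lfloor\min\{fK,\sqrt{\log h/\log(2K)}\}\rfloor$. In case (b), use Lemma 2 with $t=\lfloor\sqrt{\log h/(2\log Q)}\rfloor\le K^{1/4}$. In both cases the graph lies in $\mathcal G(K,f,h)$, with $t=\Omega(\log K)$ and $pK=O(ct)$.

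Designate an added private vertex in each community. By Markov's inequality, $|T|>t/2$ with probability $O(c)$. In case (a), $T$ lies in the core. In case (b), it leaves the core with probability $O(pt\sqrt K)=O(ct^2/\sqrt K)=O(c)$.

Lemma 3 thus applies with $\theta=O(c)$ and $J=Q^{t^2/8}$. Since $J/K\to\infty$, a small enough $c$ gives the theorem. □

***Proof of Theorem 2.*** Take $A_0=28A$ and run Algorithm 1. We first record a property of the passing test.

(∗) If $|S\cap C|\ge(1-\sigma)K$ and $|S\setminus C|\le\sigma K$, then a given vertex passes for $S$ exactly when it belongs to $C$, except with negligible probability.

Indeed, members of $C$ have at least $(1-g/4)K$ neighbors in $S$, and other vertices have at most $(f+\sigma)K\le(1-3g/4)K$. The Chernoff bound gives (∗).

By Lemma 6, it remains to show that only $o(m)$ good fragments are completed incorrectly in expectation. Let $\omega$ be the number of wrong fragments.

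*Members become candidates.* Let $\varphi(C)$ be the fraction of $b$-subsets of $C$ that are ambiguous or lie in a wrong fragment. A wrong fragment has at most $\binom Kb$ subsets of size $b$, and each unambiguous one lies in at most one community. By Lemma 4,
$$\sum_C\varphi(C)\le me^{-\eta b}+\omega .$$

Let $S\subseteq C$ be good. Two good fragments of $C$ share at least $(1-2\sigma)K>fK$ vertices. So a $b$-subset of $S$ that is not exclusive lies in a wrong fragment or in another community, and it is counted by $\varphi(C)$.

Fix $w\in C$. In the low-rate round, $|\Gamma(w)\cap S|$ has mean at least $2b$, so it is below $b$ with probability at most $e^{-b/4}$. Otherwise, a random $b$-subset of $\Gamma(w)\cap S$ is uniform among the $b$-subsets of $S\setminus\{w\}$. As $b\le\sigma K$ for large $A$, this law is at most $(1-2\sigma)^{-b}\le e^{\eta b/2}$ times the uniform law on $b$-subsets of $C$.

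Each community has at most $K$ good fragments. The expected number of pairs $(S,w)$ in which a member fails to be a candidate is therefore at most
$$K^2\Big(me^{-b/4}+e^{\eta b/2}\big(me^{-\eta b}+\mathbb E\omega\big)\Big)=o(m).$$
Here we used $\eta b/2\ge5\log K$, $b=O(L)$ and Lemma 6.

*There are few candidates.* A candidate $w$ for a good fragment comes with an exclusive set $B\subseteq\Gamma(w)$, and $B\cup\{w\}$ is a clique. Every clique lies in a community, so the expected number of such pairs $(w,B)$ is at most
$$mK\binom Kb(4b/K)^b\le mK(4e)^b.$$
If $B$ is exclusive to a good fragment of $C$, then it lies in no good fragment of another community. Each pair $(w,B)$ thus serves at most $K$ good fragments.

So the final round tests $me^{O(L)}$ candidates of good fragments in expectation. By (∗), it errs on $o(m)$ of them in expectation. □

***Proof of Theorem 3.*** (a) Use Lemma 1 with $t=\lfloor fK\rfloor$. Then $m\le(2K)^{K^2/2}\le h$. We have $|T|\le t-\zeta K/2$ with probability $1-e^{-\Omega(K)}$. Apply Lemma 3 with $J=Q^{\zeta^2K^2/8}$.

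(b) Run Algorithm 2. Constants may now depend on $\zeta$.

*Each community $C$ is plausible with probability $1-e^{-\Omega(K)}$.* Conditions (i) and (ii) follow from Lemma 5(c) and (1).

For (iii), expose the second-round sets $\Gamma(x)$ for $x\notin C$. Take the $\lceil\xi^2K^2\rceil$ pairs in $C$ with the fewest witnesses outside $C$. Whatever happens inside $C$, each of them has weight at most $k(C)+K$. These pairs contain a matching of size at least $\xi^2K/2$. Each of the following holds with probability $1-e^{-\Omega(K)}$.

- Some pair $\{x_1,x_2\}$ of the matching is an edge of $G_0$.
- For $\Omega(K)$ other matching pairs, both endpoints are witnesses of $\{x_1,x_2\}$. These events are independent and each has probability $q^4$.
- Every remaining vertex of $C$ is a witness of one of those $\Omega(K)$ pairs. This uses only coins not directed at $x_1$ or $x_2$.

Together they give the required order.

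*Few plausible sets are far from being cliques.* Call a plausible set *bad* if it has at least $2\xi^2K^2$ non-adjacent pairs. Condition on $G_0$ and the second round. There are at most $mK^2$ ordered edges, so the number of sets that satisfy (iii) and have $k(S)=k$ is at most
$$mK^2\big(K^2(k+K)\big)^K .$$

Fix such a set with at least $2\xi^2K^2$ non-adjacent pairs. By (1), it satisfies (ii) with probability $e^{-\Omega(K^2)}$. Moreover, fewer than $\xi^2K^2$ of its pairs have weight below $k$, so some non-adjacent pair has weight at least $k$. If $k>K^6$, the set therefore satisfies (i) with probability at most $e^{-k/(8K)}$, by Lemma 5(b).

Use the first bound for $k\le K^6$ and the second for $k>K^6$. The expected number of bad sets is at most
$$me^{O(K\log K)-\Omega(K^2)}+mK^2\sum_{k>K^6}(2K^2k)^Ke^{-k/(8K)}=me^{-\Omega(K^2)}.$$
A set of more than $fK$ vertices lies in at most one community. Hence a bad set shares more than $fK$ vertices with at most $2^K$ communities.

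*The output is correct.* In expectation, all but $me^{-\Omega(K)}$ communities $C$ have the following properties: $C$ is plausible, its private vertices look private, each member has more than $(f+2\xi)K$ $G_0$-neighbors in $C$, and no bad set shares more than $fK$ vertices with $C$.

Let $v$ be private in such a $C$, and let $T$ be its $G_0$-neighborhood. The chosen set $S\supseteq T$ exists and is not bad. Each vertex of $S\setminus C$ has more than $2\xi K$ non-neighbors in $T$, so $|C\setminus S|=|S\setminus C|<\xi K$. Members of $C$ then have more than $(f+\xi)K$ $G_0$-neighbors in $S$, and all other vertices have fewer. So $v$ outputs $C$.

Each remaining community causes at most $K+1$ errors. By Lemma 5(a), non-private vertices cause at most $Kme^{-\Omega(K)}$ errors in expectation. □

***Proof of Lemma 3.*** Let $v_1,\dots,v_m$ be the designated vertices, and let $C_j^-$ be the $j$-th community without $v_j$. For a function $\pi:[m]\to[m]$, form $G_\pi$ by making $C^-_{\pi(i)}$ the neighborhood of $v_i$. If $\pi$ is a permutation, then $G_\pi$ is a relabeling of $G$.

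Read an output $C_j^-\cup\{v_i\}$ as the guess $\pi(i)=j$. There are at most $Km$ guesses. Let $T_i$ be the observed neighborhood of $v_i$. Let $X$ count the correct guesses for those $i$ whose $T_i$ lies in at least $J$ of the sets $C_j^-$.

First let $\pi$ be a uniformly random function. All the sets $C_j^-$ have the same size. So, given the observation and the procedure's coins, the values $\pi(i)$ are independent, and $\pi(i)$ is uniform on $\{j:T_i\subseteq C_j^-\}$. Conditionally, $X$ is a sum of independent indicators with total mean at most $Km/J$. For $\lambda=\log(J/K)$ this gives
$$\mathbb Ee^{\lambda X}\le\exp(e^\lambda Km/J)=e^m.$$

A uniformly random function is a permutation with probability $m!/m^m\ge e^{-m}$. For a uniformly random permutation, therefore, $\mathbb Ee^{\lambda X}\le e^{2m}$. Jensen's inequality gives $\mathbb EX\le2m/\lambda$. The indices excluded from $X$ number at most $\theta m$ in expectation. On some permutation, the procedure does no better than this average. □

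***Proof of Lemma 4.*** Draw a uniform community $C$ and independent uniform vertices $X_1,\dots,X_t\in C$. Their values can be extended to a uniform $t$-subset of $C$, and subsets of ambiguous sets are ambiguous. So it suffices to bound the probability $a$ that $\{X_1,\dots,X_t\}$ is ambiguous.

Suppose $a>e^{-\eta t}$, and condition on this event for the rest of the proof. The $X_i$ remain exchangeable given $C$. Given all the $X_i$, the community $C$ is uniform among those containing them. Let $C'$ be uniform among the others that contain them. Then $(C,X_1,\dots,X_t)$ and $(C',X_1,\dots,X_t)$ have the same law.

*Given $C$, the next vertex is nearly uniform.* The tuple $(C,X_1,\dots,X_t)$ is uniform on $amK^t$ outcomes. Hence $H(X_1,\dots,X_t\mid C)\ge t(\log K-\eta)$. The deficits $\log K-H(X_{j+1}\mid X_{\le j},C)$, for $0\le j<t$, are nonnegative and nondecreasing, and they sum to at most $\eta t$. With $s=\lfloor t/2\rfloor$, it follows that
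$$H(X_{j+1}\mid X_{\le j},C)\ge\log K-2\eta\qquad(j\le s).\tag{2}$$
By Pinsker's inequality, the law of $X_{j+1}$ given $(X_{\le j},C)$ has expected total variation distance at most $\tau=\sqrt\eta=g^2/6$ from the uniform law on $C$.

*Without $C$, each vertex lowers the entropy of the next.* Put $H_j=H(X_{j+1}\mid X_{\le j})$ and fix $1\le j<s$. Given $X_{\le j}$, draw $Y$ from the conditional law of $X_{j+1}$, independently of everything else.

This law is a mixture of the nearly uniform laws just described. A uniform law on $K$ vertices gives mass at most $f$ to any set of at most $fK$ vertices. Therefore $\Pr[Y\in C\cap C']\le f+\tau$. By the symmetry between $C$ and $C'$, we get $\Pr[Y\notin C]\ge(g-\tau)/2$.

A vertex outside $C$ has at least $gK$ non-neighbors in $C$. Given $(X_{\le j},C)$, the vertex $X_{j+2}$ has the same law as $X_{j+1}$ and is independent of $Y$. So $Y$ and $X_{j+2}$ are distinct and non-adjacent with probability at least
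$$g(g-\tau)/2-\tau\ge g^2/4.$$

In contrast, $X_{j+1}$ and $X_{j+2}$ are always equal or adjacent. If an event has probability $0$ under a joint law and probability $x$ under the product of its marginals, then the mutual information is at least $-\log(1-x)\ge x$. Averaging over $X_{\le j}$ gives
$$H_j-H_{j+1}=I(X_{j+1};X_{j+2}\mid X_{\le j})\ge g^2/4 .$$

*Summing.* By (2), $H_s\ge\log K-2\eta$. Given $X_1$, there are at most $D$ choices for $C$. Thus
$$s(\log K-2\eta)+\frac{g^2}{8}s(s-1)\le\sum_{j=1}^sH_j=H(X_2,\dots,X_{s+1}\mid X_1)\le\log D+s\log K .$$
Since $2\eta\le g^2/8$, this gives $g^2s(s-2)/8\le L^2$. But $s>4L/g\ge4$, so $s(s-2)\ge s^2/2>8L^2/g^2$. This is a contradiction. □

***Proof of Lemma 5.*** (a) The sets $\Gamma(x)$ are independent. Apply the Chernoff bound to the gap between the degrees $K-1$ and $(1+g)K-1$.

(b) No witness of a non-adjacent pair is private. Let $\pi\le1/(8e^2K)$ bound the probability in (a). At least $k/(8K)$ of the $k$ witnesses look private with probability at most $(8eK\pi)^{k/(8K)}\le e^{-k/(8K)}$.

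(c) A pair with $\nu$ common neighbors has binomial weight with mean $\mu=q^2\nu$. If $\nu>K^8$, then $\mu\ge2K^6$, and the Chernoff bound gives the second claim.

Now consider an edge. If $\mu\le K^6/2$, it is light except with probability $e^{-K^6/6}$. Otherwise, neither endpoint is private. Each common neighbor lies in a community together with the edge, so at least $\nu/K$ communities contain the edge. Each supplies its own private common neighbor.

The number of witnesses that look private is thus a sum of independent indicators with mean at least $\mu/(2K)$. Except with probability $e^{-\Omega(K^5)}$, this number is at least $\mu/(4K)$ and the weight is at most $2\mu$. In that case the edge is not rejected. □

***Proof of Lemma 6.*** Since $n\le Km$, Lemma 5(a) disposes of the misclassified vertices. Fix a private vertex $v$ with community $C$.

*Two events to exclude.* Call $T\subseteq C$ *misleading* if some vertex outside $C$ is adjacent to at least $(1-\rho)|T|$ members of $T$. Such a set has an ambiguous subset of size $\lceil(1-\rho)|T|\rceil$. By Lemma 4, for $t\ge AL/2$, a uniform $t$-subset of a uniform community is misleading with probability at most
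$$\binom t{\lfloor\rho t\rfloor}e^{-\eta(1-\rho)t}\le e^{-\eta t/2}.$$

Except with negligible probability, $AL/2\le|\Gamma(v)|\le K/2$. Given such a size $t$, the law of $\Gamma(v)$ is at most twice the uniform law on $t$-subsets of $C$. Each community has at most $K$ private vertices. Hence the expected number of private $v$ for which the set $T$ of Step 1 or Step 5 is misleading, or has size outside this range, is $m$ times a negligible quantity. We discard these outcomes.

Next, at most $D^{2K}\le e^{2K^3}$ pairs lie within distance $K$ of $v$. By Lemma 5, except with negligible probability, the following holds among these pairs: no non-edge is accepted, no edge is rejected, and every light pair has at most $K^8$ common neighbors. Condition on test rounds for which this holds. All pairs used below lie within this distance.

*Step 1.* Accepted pairs are edges and $T$ is not misleading, so $S\subseteq C$. Any fragment produced in this step is therefore good.

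Suppose $C$ has at most $\varepsilon^2K^2$ light pairs. Then at most $8\varepsilon^2K/\rho\le\sigma K$ members have more than $\rho K/4$ light partners in $C$. Let $w$ be any other member. Except with negligible probability, at most $\rho qK/2\le\rho|T|$ members of $T$ equal $w$ or form a light pair with it. The remaining pairs are accepted, so $w\in S$. Thus Step 1 produces a fragment.

From now on, assume that $C$ has more than $\varepsilon^2K^2$ light pairs.

*Step 2.* Each $U(R)$ has at most $K^{10}$ vertices. Since $\log D\le L^2$ and $L\le K$, the long list has size at most
$$D^r(KD)^{2K/L}(K^{10}+1)^K=e^{O(KL)}.$$
We show that it contains almost all of $C$ as one of its sets.

Expose $\Gamma(x_1),\Gamma(x_2),\dots$ in turn. A walk through $r$ distinct vertices of $C$ exists except with probability $r(1-q)^{K/2}$, which is negligible. Fix such a walk. Each other vertex of $C$ lies in $W$ independently, with probability at least $1-e^{-A}$. So, except with probability $e^{-\Omega(K)}$, the set $C_1=C\cap W$ has at least $(1-\varepsilon^2/4)K$ vertices. Then $C_1\setminus\{x\}$ has at least $\varepsilon^2K^2/2$ light pairs for every $x\in C$.

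For the moment, choose $R\subseteq C_1$ at random, including each vertex with probability $1/L$. For $x\in C$, the set $\Gamma''(x)\cap R$ contains each vertex of $C_1\setminus\{x\}$ independently with probability $A/K$. Its number of light pairs has mean $\mu\ge\varepsilon^2A^2/2$ and variance at most $\mu+A^3$. By Chebyshev's inequality, $\Pr[x\notin U(R)]\le\varepsilon^2/16$ for large $A$.

Also $|R|\le2K/L$ with probability at least $1/2$. So some fixed admissible $R$ has $\mathbb E|C\setminus U(R)|\le\varepsilon^2K/8$, where the expectation is over $\Gamma''$. For this $R$, the events $x\in U(R)$ are independent. Except with probability $e^{-\Omega(K)}$, the set $S_0=C\cap U(R)$ has at least $(1-\varepsilon^2/4)K$ vertices. It then has at least $\varepsilon^2K^2/2$ light pairs, so it is listed.

*Step 3.* By (1), each estimate is off by more than $\varepsilon^4K^2$ with probability at most $2e^{-\varepsilon^8ALK/3}$. For large $A$, the union over the long list is negligible. So $S_0$ is kept, and every kept set $S$ has at most $2\varepsilon^4K^2$ ordered non-adjacent pairs.

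At most $2\varepsilon^3K$ vertices of such an $S$ have more than $\varepsilon K$ non-neighbors in $S$. These vertices touch at most $2\varepsilon^3K^2<\varepsilon^2K^2/2$ pairs of $S$. Some light pair $\{u,w\}\subseteq S$ therefore avoids them, and $N(u)\cap N(w)$ contains all but $3\varepsilon K$ vertices of $S$.

These common neighborhoods have size at most $K^8$, and a vertex lies in at most $D^2$ of them. Hence a family of containers exists. Whichever family is chosen, some container $U$ has $|C\cap U|\ge(1-4\varepsilon)K$. This container is retained except with negligible probability. At most $KD^2$ containers are retained.

*Step 4.* On this $U$ there are $e^{O(K\log K)}$ pairs $(X,Y)$. By (1), all their estimates are within $\varepsilon^2K^2$ of the truth, except with negligible probability. Then $G[U]$ is a valid choice of $G_U$, and every valid choice satisfies $|e_{G_U}(X,Y)-e(X,Y)|\le2\varepsilon^2K^2$.

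Put $C_0=C\cap U$. Call $w\in U$ *exceptional* if its numbers of neighbors in $C_0$ under $G$ and $G_U$ differ by more than $gK/8$. Take $Y=C_0$, and let $X$ consist of vertices that err in the same direction. This shows that at most $16\varepsilon^2K/g$ vertices err in each direction, so at most $\varepsilon K$ are exceptional.

In $G_U$, every non-exceptional member of $C_0$ is adjacent to at least a $1-g/4$ fraction of $C_0$. Every non-exceptional vertex outside $C_0$ is adjacent to at most a $1-3g/4$ fraction. Draw the terms of $Z$ independently and uniformly from $C_0$. By Hoeffding's inequality, the vote misplaces a given non-exceptional vertex with probability at most $e^{-zg^2/8}\le K^{-10}$.

Since $|U|\le K^8$, some $Z$ misplaces none of them. The short list thus contains a set $S_1$ with $|S_1\triangle C|\le5\varepsilon K$. Its length is at most $KD^2K^{8z}=e^{O(L^2)}$.

*Step 5.* We have $|T|\ge AL/2$, and $|S|\ge K/2$ for each $S$ on the short list. By (1), the density $e(T,S)/(|T||S|)$ is estimated within $\varepsilon$ except with probability $2e^{-\varepsilon^2A^2L^2/12}$. For large $A$, the union over the short list is negligible.

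The set $S_1$ has density at least $1-6\varepsilon$, so the selected set $S$ has density at least $1-8\varepsilon$. Since $T$ is not misleading, each vertex of $S\setminus C$ misses more than $\rho|T|$ members of $T$. Hence
$$|S\setminus C|\le8\varepsilon|S|/\rho\le\sigma K/2,\qquad|S\cap C|\ge(1-\sigma)K .$$
By (∗) and a union bound over $S$, we get $S_v=S\cap C$ except with negligible probability. This is a good fragment.

Summing the failure probabilities over the at most $Km$ private vertices proves the lemma. □
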